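# THE GUPTA-NAGEL CONJECTURE ON MULTINOMIAL TAILS: A DISPROOF, A CORRECTED FORM, AND SHARP LIMITS OF VALIDITY FOR MANY CELLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider $n$ multinomial trials with $k$ cells, and the probability that the count of the least probable cell exceeds the smallest count by at most $r$. Gupta and Nagel conjectured in 1967 that equal cell probabilities minimize this probability, and a proof was later published by Gastaldi. We show that the conjecture is false, for instance when $k=10^4$, $n=9\cdot10^4$, $r=0$. We prove a corrected form for all $k,n,r$: equal probabilities are least favorable if ties at the margin $r$ are broken at random. Hence a margin computed from the conjecture is never too small by more than one.

For large $k$ we also determine how far the original statement holds. It fails for only finitely many pairs $(n,r)$. As $k\to\infty$, the smallest such $n$ is asymptotic to $k\log k$, the largest to $2\pi^{-4}k\log k\,(\log\log k)^2$, and the largest such $r$ to $\rho\log k$, where $\rho$ is given by an explicit variational formula. At any fixed confidence level, the conjecture is true once $k$ is large enough.

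**Keywords:** multinomial distribution, lower tail, subset selection, least favorable configuration, random tie-breaking, log-concavity, de-Poissonization

## 1. INTRODUCTION TO THE PROBLEM

Let $X=(X_1,\dots,X_k)$ be multinomial with $n$ trials and cell probabilities $\theta$, and put $M=\min_{j\ge2}X_j$. The *lower tail* with margin $r$ is

$$\tau_r(\theta)=P_{n,\theta}(X_1\le M+r). \qquad [1.1]$$

Let $\Theta$ be the set of probability vectors with $0<\theta_1=\min_j\theta_j$, and let $u=(1/k,\dots,1/k)$.

**Gupta-Nagel Conjecture.** For all $k\ge2$ and $0\le r<n$,

$$\inf_{\theta\in\Theta}\tau_r(\theta)=\tau_r(u). \qquad [1.2]$$

**Remarks**

Statement [1.2] is the main theorem of Gastaldi (2005). Lemma 3 of that paper reduces the problem to the slippage configurations $\theta_2=\dots=\theta_k$, and Theorem 2 shows that the tail is monotone along them. The reduction goes in the wrong direction. For example, when $k=n=3$,

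$$\tau_0(\theta)=(1-\theta_1)^3+6\theta_1\theta_2\theta_3,$$

and for fixed $\theta_1$ the slippage configuration *maximizes* this expression. The gap cannot be filled, because [1.2] is false (Section 7).

We replace [1.2] by two results.

Theorem 1 holds for all $k,n,r$. It states that $u$ is least favorable when ties are broken at random, and this is true for the whole distribution of the rank of the first cell. In particular,

$$\tau_{r-1}(u)\le\inf_\Theta\tau_r\le\tau_r(u).$$

Theorem 2 concerns large $k$. It gives the exact asymptotics of the smallest $n$, the largest $n$ and the largest $r$ for which [1.2] fails. It also shows that the two sides of [1.2] can differ by an unbounded factor, and that [1.2] holds whenever $\tau_r(u)>k^{-c}$, for an absolute constant $c>0$.

Section 2 gives two exact lemmas, and Section 3 proves the theorems. Sections 4, 5 and 6 discuss the results, the earlier work and the intuition. Section 7 verifies the counterexample, independently of the other sections.

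## 2. PRELIMINARY RESULTS

**Notation: *the tail at equal probabilities***

Write $P_N=P_{N,u}$, with expectation $E_N$, and

$$g_r(N)=P_N(X_1\le M+r),\qquad \Delta g_r(N)=g_r(N+1)-g_r(N).$$

One more observation destroys the event $\{X_1\le M+r\}$ exactly when $X_1=M+r$ and it falls in cell 1. It creates the event exactly when $X_1=M+r+1$ and it falls in the unique smallest of the other cells. Therefore

$$k\Delta g_r(N)=P_N(X_1=M+r+1,\ M\text{ attained once})-P_N(X_1=M+r). \qquad [2.1]$$

**Lemma 1.**
Let $\psi(x)$ be nondecreasing in each of $x_2,\dots,x_k$, and let $E_N\psi\ge E_n\psi$ for all $N\le n$. Then $E_{n,\theta}\psi\ge E_n\psi$ for all $\theta\in\Theta$.

In particular, [1.2] holds if $g_r(N)\ge g_r(n)$ for all $N\le n$.

**Lemma 2.**
Let $k\ge4$ and $N,r\ge0$. If $\Delta g_r(N+r)\le0$, then $\Delta g_{r+1}(N+r+1)\le0$.

**Proof of Lemma 1.**
Generate each observation as follows. With probability $k\theta_1$, draw it from $u$. Otherwise put it in a cell $j\ge2$, with probability proportional to $\theta_j-\theta_1$. Deleting the observations of the second kind cannot increase $\psi$. What remains is a sample from $u$ of random size $N\le n$. ∎

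**Proof of Lemma 2.**
Let $A(z)=\sum A_iz^i$ be an entire series whose coefficients are log-concave and are positive exactly on a half-line. Put $\varrho_A(i)=A_{i-1}/A_i$ if $A_i>0$, and $\varrho_A(i)=0$ otherwise. This is nondecreasing in $i$.

We use two standard facts. Products of such series are of the same kind. Moreover, $\varrho_A\le\varrho_{A'}$ and $\varrho_B\le\varrho_{B'}$ imply $\varrho_{AB}\le\varrho_{A'B'}$. The second fact is the preservation of the likelihood ratio order under convolution of log-concave laws (Shaked and Shanthikumar (2007), Theorem 1.C.9).

Put $e_h(z)=\sum_{i\ge h}z^i/i!$. Splitting [2.1] according to the value $X_1=h+r$ gives

$$k\Delta g_r(N+r)=\frac{(N+r)!}{k^{N+r}}\sum_{h\ge0}\frac{\beta_h-\alpha_h}{(h+r)!}, \qquad [2.2]$$

where

$$\alpha_h=[z^{N-h}]\big(e_h^{k-1}-e_{h+1}^{k-1}\big),\qquad \beta_h=\frac{(k-1)h}{h!}\,[z^{N-2h+1}]\,e_h^{k-2}.$$

These numbers do not depend on $r$. We have $\beta_0=0$, and $\alpha_h=0$ for $h>N/k$. We claim that $\alpha_h/\beta_h$ is nonincreasing for $1\le h\le N/k$.

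Let $c_j=[z^{N-2h}]e_h^{k-2-j}e_{h+1}^j$. Factoring the difference of powers gives $h!\,\alpha_h=\sum_{j=0}^{k-2}c_j$.

For $0\le l\le k-3$, let $A=e_h^{k-3-l}e_{h+1}^l$. Then $c_l=\sum_{b\ge0}A_{N-3h-b}/(h+b)!$, and $c_{l+1}$ is the same sum over $b\ge1$. Hence

$$c_{l+1}=c_l\,\frac{\omega_l}{1+\omega_l},\qquad \omega_l=\sum_{b\ge1}\prod_{a=1}^b\frac{\varrho_A(N-3h+1-a)}{h+a}.$$

Since $\varrho_{e_{h+1}}\le\varrho_{e_h}$, each $\omega_l$ is nonincreasing in $h$.

Next, let $B_h(z)=z^{-h}e_h(hz)$, so that $\varrho_{B_h}(i)=1+i/h$ for $i\ge1$. Then

$$\frac{\alpha_h}{\beta_h}=\frac{\varrho_{B_h^{k-2}}(N-kh+1)}{k-1}\ \sum_{j=0}^{k-2}\ \prod_{l<j}\frac{\omega_l}{1+\omega_l}.$$

Both factors are nonincreasing in $h$, which proves the claim.

Consequently there is $h^*\ge0$ such that $\beta_h-\alpha_h\le0$ for $h\le h^*$ and $\beta_h-\alpha_h\ge0$ for $h>h^*$. It follows that

$$\sum_h\frac{\beta_h-\alpha_h}{(h+r+1)!}\le\frac1{h^*+r+1}\sum_h\frac{\beta_h-\alpha_h}{(h+r)!},$$

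and [2.2] gives the lemma. ∎

## 3. MAIN RESULTS

We begin with the corrected form of the conjecture. Arrange $(X_1-r,X_2,\dots,X_k)$ in increasing order, breaking ties uniformly at random, and let $R_r$ be the rank of the first entry.

**Theorem 1.**
For all $k\ge2$, $n\ge1$, $r\ge0$, $1\le s\le k$ and $\theta\in\Theta$,

$$P_{n,\theta}(R_r\le s)\ \ge\ P_{n,u}(R_r\le s). \qquad [3.1]$$

**Proof of Theorem 1.**
The conditional probability of $R_r\le s$ given $X=x$ is nondecreasing in $x_2,\dots,x_k$. By Lemma 1, it suffices to show that $P_N(R_r\le s)$ is nonincreasing in $N$.

Let $m_N$ be the probability function of $X$ under $P_N$, extended by zero to $\mathbb Z^k$. Let $\mathbf e_j$ be the unit vectors. For $v\in\mathbb Z^k$,

$$v_i\le v_j\quad\Longrightarrow\quad m_N(v+r\mathbf e_i)\ge m_N(v+r\mathbf e_j).$$

Indeed, if $i\ne j$ and the right side is positive, then $0\le v_i\le v_j$, and the ratio of the two sides is $\prod_{a=1}^r(v_j+a)/(v_i+a)\ge1$.

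Thus the $s$ entries of $v$ of lowest rank carry the $s$ largest values of $m_N(v+r\mathbf e_j)$, however ties are broken. By the symmetry of the cells,

$$k\,P_N(R_r\le s)=\sum_{v\in\mathbb Z^k}\ \max_{|S|=s}\ \sum_{j\in S}m_N(v+r\mathbf e_j). \qquad [3.2]$$

Now $m_{N+1}(x)=k^{-1}\sum_l m_N(x-\mathbf e_l)$, and a maximum of averages is at most the average of the maxima. So [3.2] is nonincreasing in $N$. ∎

**Corollary 1.**
For all $k\ge2$, $n\ge1$ and $r\ge0$,

$$\tau_{r-1}(u)\le P_{n,u}(R_r=1)\le\inf_\Theta\tau_r\le\tau_r(u).$$

If $r_\alpha$ is the least margin with $\tau_r(u)\ge\alpha$, then the least margin with $\inf_\Theta\tau_r\ge\alpha$ is $r_\alpha$ or $r_\alpha+1$.

**Proof of Corollary 1.**
Apply [3.1] with $s=1$, together with the inclusions $\{X_1\le M+r-1\}\subset\{R_r=1\}\subset\{X_1\le M+r\}$. ∎

We turn to the original statement. Lemmas 3, 4 and 5 locate the values of $N$ at which $g_r$ increases, and Theorem 2 draws the conclusions.

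**Notation: *the Poisson model***

From now on $k\to\infty$, and estimates are uniform over the stated ranges. The letters $c,C$ denote positive constants. Put

$$L=\log k,\qquad \Lambda=\frac2{\pi^4}L(\log L)^2,\qquad I(x)=1-x+x\log x.$$

A quantity is *negligible* if it is $O(e^{-cL^2})$. For $h\in\mathbb Z$, let

$$p_h(z)=e^{-z}z^h/h!\quad(0\text{ if }h<0),\qquad Q_h=\sum_{j<h}p_j,\qquad \mu_h=kQ_h.$$

Unless specified otherwise, the argument is a real number $\lambda>0$. Define

$$\gamma_r(\lambda)=\sum_{h\in\mathbb Z}p_{h+r}e^{-\mu_h}.$$

Since $Q_h'=-p_{h-1}$,

$$\gamma_r'=\sum_hp_{h+r}\big[(\mu_h-\mu_{h-1})e^{-\mu_h}-e^{-\mu_h}+e^{-\mu_{h+1}}\big]. \qquad [3.3]$$

The bracket has modulus at most $(1+\mu_h)e^{-\mu_h}$.

Let $Z$ be a standard exponential variable, $H=\sup\{h:\mu_h\le Z\}$, and $\mu_\infty=k$. Then $P(H\ge h)=e^{-\mu_h}$, so

$$k\gamma_r=E\mu_{H+r+1}\ge E\min(Z,k)\ge 1/2. \qquad [3.4]$$

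Separating the terms with $\mu_h>L^2$ in [3.3], we also obtain $|\gamma_r'|\le2L^2\gamma_r$.

**Remark 3.1 (*Poisson estimates*)**
Let $1\le h<\lambda$ and $x=h/\lambda$. Using $\prod_{a<b}(1-a/h)\ge1-b(b-1)/(2h)$, we get

$$\frac{Q_h}{p_h}=\sum_{b\ge1}\prod_{a=0}^{b-1}\frac{h-a}\lambda=\frac x{1-x}\Big(1+O\Big(\frac1{\lambda(1-x)^2}\Big)\Big). \qquad [3.5]$$

Chernoff's bound and Stirling's formula give

$$Q_{h+1}\le e^{-\lambda I(x)},\qquad \log Q_h,\ \log Q_{h+1}=-\lambda I(x)+O(\log2\lambda). \qquad [3.6]$$

For $h\ge\lambda$ we have $Q_h\ge c$. The series in [3.5] shows that $Q_{h+1}/Q_h$ decreases in $h\ge1$ and is at least $\lambda/h$. On $(0,1]$,

$$\tfrac12(1-x)^2\le I(x)\le\min\{(1-x)^2,\tfrac12\log^2x\}.$$

Finally, for $b\ge1$,

$$\sum_{h\ge b}p_{h+r}(1+\mu_h)e^{-\mu_h}\le p_{b+r}\Big(1+\frac1{kp_{b-1}}\Big)(2+\mu_b)e^{-\mu_b}. \qquad [3.7]$$

To see this, use $p_{h+r}/p_{b+r}\le p_{h-1}/p_{b-1}$ and $kp_{h-1}=\mu_h-\mu_{h-1}$. Then compare the terms $h>b$ with $\int_{\mu_b}^\infty(1+v)e^{-v}dv$.

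**Remark 3.2 (*Inversion*)**
The transform of a sequence $f(N)$ is $\tilde f(z)=e^{-kz}\sum_Nf(N)(kz)^N/N!$. For $f(N)=E_N\psi$ and real $z>0$, it is the mean of $\psi$ under independent Poisson$(z)$ counts. With $\lambda=N/k$ and $z=\lambda e^{\mathrm it}$, Cauchy's formula reads

$$f(N)=\int_{-\pi}^\pi\tilde f(z)K(t)\,dt,\qquad K(t)=\frac{N!\,e^N}{2\pi N^N}\,e^{k(z-\lambda)-\mathrm iNt}. \qquad [3.8]$$

Here $\int K=1$ and $\int|K|=O(1)$, and the constant factor in $K$ is $O(\sqrt N)$.

Our transforms are sums of products of $k$ factors, and we attach one copy of $e^{z-\lambda}$ to each factor. We have $e^{z-\lambda}p_h(z)=p_h(\lambda)e^{\mathrm iht}$. Hence

$$|e^{z-\lambda}(1-Q_h(z))|\le\min\{1-Q_h(\lambda),\ |e^{z-\lambda}|+Q_h(\lambda)\}\le\tfrac12\big(1+e^{-\lambda(1-\cos t)}\big). \qquad [3.9]$$

Put $t_0=L/\sqrt N$. If $\lambda\ge1/2$, the $(k-3)$th power of the left side is negligible whenever $|t|\ge t_0$ or $\mu_h(\lambda)\ge L^2/2$.

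**Lemma 3.**
Let $0\le r=O(L)$.

A) If $1/2\le\lambda=N/k\le L^2$, then

$$g_r(N)=(1+O(k^{-1/4}))\gamma_r(\lambda),\qquad k\Delta g_r(N)=\gamma_r'(\lambda)+O(k^{-1/4})\gamma_r(\lambda).$$

B) If $1\le\lambda'\le n/k\le L^2/2$, then $\inf_\Theta\tau_r\le(1+O(k^{-1/4}))\gamma_r(\lambda')$.

**Proof of Lemma 3.**

A. The three sequences

$$P_N(X_1=h+r,\ M\ge h),\qquad P_N(X_1=h+r,\ M\ge h+1),$$

$$P_N(X_1=h+r,\ X_2=h-1,\ X_j\ge h\text{ for }j\ge3)$$

have transforms $p_{h+r}(1-Q_h)^{k-1}$, $p_{h+r}(1-Q_{h+1})^{k-1}$ and $p_{h+r}p_{h-1}(1-Q_h)^{k-2}$.

Consider the first. By Remark 3.2, we may assume $|t|\le t_0$ and $\mu_h\le L^2$, at a negligible cost. Then $h<\lambda$, and replacing $\lambda$ by $z$ multiplies $p_{h+r}$ and $Q_h$ by $1+O(L^3k^{-1/2})$. So the transform is $p_{h+r}(\lambda)e^{-\mu_h(\lambda)}(1+O(k^{-1/3}))$. By [3.8], the probability has the same form, up to a negligible error.

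The other two sequences are treated in the same way. Sum over $h$ and use [2.1], [3.3] and [3.4]. Each of the three sums in [3.3] is $O(L^2\gamma_r)$, so the errors are as stated.

B. Take $\theta_1=\dots=\theta_{k-1}=\lambda'/n$, and drop the condition $X_1\le X_k+r$. Let $N$ be the total count of the first $k-1$ cells. By Hoeffding's inequality, $|N/(k-1)-\lambda'|\le k^{-1/3}$ except with negligible probability. Given $N$, apply A with $k-1$ cells. Replacing $k$ by $k-1$ in $\mu_h$ changes $\gamma_r$ by a factor $1+O(L^2/k)$, and the bound $|\gamma_r'|\le2L^2\gamma_r$ completes the proof. ∎

**Notation: *the limiting increment***

For $0<x<1$, $x\le y\le1$ and $\mu>0$, put $\nu_j=\mu x^{-j}$ and

$$\Phi(x,y,\mu)=\sum_{j\in\mathbb Z}y^{-j}\big[(1-x)\nu_je^{-\nu_j}-e^{-\nu_j}+e^{-\nu_{j+1}}\big]. \qquad [3.10]$$

The series converges locally uniformly, so $\Phi$ is continuous. Define

$$\rho=\sup\Big\{\frac{y-x}{I(x)}:\ 0<x\le y<1,\ \ \Phi(x,y,\mu)>0\text{ for some }\mu>0\Big\}. \qquad [3.11]$$

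**Remark 3.3 (*Properties of $\Phi$*)**

(a) The bracket in [3.10] equals $e^{-\nu_j}(xd_j-1+e^{-d_j})$, where $d_j=\nu_{j+1}-\nu_j$ increases from $0$ to $\infty$. It therefore changes sign once, from negative to positive. As in Lemma 2, $\Phi(x,y,\mu)\le0$ implies $\Phi(x,y',\mu)<0$ for $y<y'\le1$.

(b) We have $\Phi(x,1,\mu)=\sum_j(\nu_j-\nu_{j-1})e^{-\nu_j}-1<0$, because the sum is a lower Riemann sum for $\int_0^\infty e^{-v}dv$.

(c) For $y<1$, write $x=e^{-\delta}$, $y=x^\sigma$ and $\omega=2\pi/\delta$. Shifting the index in the last term of [3.10] gives

$$\mu^\sigma\Phi=\sum_j\nu_j^\sigma e^{-\nu_j}\big[(1-x)\nu_j-(1-y)\big].$$

By Poisson summation,

$$\delta\mu^\sigma\Phi=\sum_{l\in\mathbb Z}\Gamma(\sigma+\mathrm il\omega)\big[(1-x)(\sigma+\mathrm il\omega)-(1-y)\big]\mu^{-\mathrm il\omega}. \qquad [3.12]$$

Let $x\to1$ and $(y-x)/I(x)\to\kappa\in(0,\infty)$. Then $1-\sigma\sim\kappa\delta/2$. The term $l=0$ is asymptotic to $-(1-\sigma)\delta^2/2$, and the other terms total $O(e^{-1/\delta})$. So, uniformly in $\mu$,

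$$\mu^\sigma\Phi\sim-\kappa\delta^2/4. \qquad [3.13]$$

Taking $\kappa=1$ and using (a), we see that $\rho<\infty$.

(d) As $x\to0$ with $y<1$ fixed, $\Phi\to e^{-\mu}(\mu-1+y)-y$. The maximum of this limit over $\mu$ is $e^{y-2}-y$. Hence $\rho\ge y_0$, where $y_0=0.158\ldots$ is the root of $e^{y-2}=y$ in $(0,1)$.

**Lemma 4.**
Let $\lambda\le L(\log L)^2$ and $0\le r=O(L)$. For an integer $h$, put $x=h/\lambda$, $y=(h+r)/\lambda$ and $\mu=\mu_h(\lambda)$. Suppose that, for a fixed $c>0$,

$$c\le\mu\le1/c,\qquad c\le x<1,\qquad 1-y\ge c(1-x).$$

A) For $|\lambda'-\lambda|\le1/L$,

$$\gamma_r'(\lambda')=p_{h+r}(\lambda)\big[\Phi(x,y,\mu)+O(L^{-1+o(1)})\big],\qquad \gamma_r(\lambda')=O(\log L)\,p_{h+r}(\lambda).$$

B) If $\Phi(x,y,\mu)\ge L^{-b}$ for a fixed $b<1$, then for large $k$ statement [1.2] fails at $(\lceil k\lambda\rceil,r)$.

**Proof of Lemma 4.**

A. By [3.6], $\lambda I(x)\sim L$. Hence $h\ge cL/2$, $\lambda(1-x)^2\ge L/2$ and $1-x\ge1/(2\log L)$. Let $J=\lceil(\log L)^3\rceil$. For $|j|\le J+1$, direct multiplication and [3.5] give

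$$p_{h+j+r}(\lambda')=p_{h+r}(\lambda)\,y^{-j}(1+O(L^{-1+o(1)})),\qquad \mu_{h+j}(\lambda')=\nu_j(1+O(L^{-1+o(1)})).$$

Moreover, $\sum_jy^{-j}(1+\nu_j)^2e^{-\nu_j/2}=O(1/(1-y))=O(\log L)$. This handles the terms of $\gamma_r$ and $\gamma_r'$ with index $h+j$, $|j|\le J$.

The terms with $j<-J$ total $O(p_{h+r}\,y^J/(1-y))$, which is $O(L^{-2}p_{h+r})$. Since $\nu_J\ge L$, inequality [3.7] with $b=h+J$ gives the same bound for $j>J$. The two tails of [3.10] are likewise $O(L^{-2})$.

B. By A, $\gamma_r'/\gamma_r\ge1/L$ on $[\lambda-1/L,\lambda+1/L]$. So $\gamma_r(\lambda-1/L)\le e^{-1/L^2}\gamma_r(n/k)$ for $n=\lceil k\lambda\rceil$. Now apply both parts of Lemma 3. ∎

**Lemma 5.**
Fix $\epsilon>0$ and write $\lambda=N/k$. For large $k$, we have $\Delta g_0(N)\le0$ if

$$\lambda\le L-\log\log L-\epsilon\qquad\text{or}\qquad\lambda\ge(1+\epsilon)\Lambda.$$

Moreover, $kg_0(N)-1\sim\sqrt{L/(2\lambda)}$ for $(1+\epsilon)\Lambda\le\lambda\le k^{20}$.

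**Proof of Lemma 5.**

**A. The case $\lambda\le L-\log\log L-\epsilon$.**
If $\lambda<1/2$, at least two of the cells $2,\dots,k$ are empty, and the positive term in [2.1] vanishes.

Otherwise, note that $\mu_1=ke^{-\lambda}\ge e^\epsilon\log L$. By [3.7], the terms $h\ge1$ contribute $O(L\mu_1^2e^{-\mu_1})=o(1)$ to $k\gamma_0$ and to $k\gamma_0'$. The terms $h=0$ are $\mu_1$ and $-\mu_1(1-e^{-\mu_1})$. Thus $\gamma_0'\sim-\gamma_0$, and Lemma 3 applies.

For the remaining cases, let $G(N)=kg_0(N)-1$. This is the expected number of cells that attain $\min_jX_j$, less one. Its transform is $\tilde G(z)=\sum_{h\ge0}\varphi(h,z)$, where, by Taylor's formula,

$$\varphi=kp_h(1-Q_h)^{k-1}-(1-Q_h)^k+(1-Q_{h+1})^k$$

$$=k(k-1)\,p_h^2\int_0^1(1-v)(1-Q_h-vp_h)^{k-2}\,dv. \qquad [3.14]$$

The transforms of $k(G(N+1)-G(N))$ and of $N(G(N)-G(N-1))$ are $\tilde G'(z)$ and $z\tilde G'(z)$.

**B. The case $(1+\epsilon)\Lambda\le\lambda\le k^{20}$.**
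Put $\delta=\sqrt{2L/\lambda}$, which tends to $0$. We prove that

$$G(N)\sim\delta/2,\qquad k(G(N+1)-G(N))\sim-\delta/(4\lambda). \qquad [3.15]$$

*Step 1: continuation in $h$.* Extend $p_h$ and $Q_h$ analytically by

$$p(\xi,z)=\frac{e^{-z}z^\xi}{\Gamma(\xi+1)},\qquad Q(\xi,z)=p\,U,\qquad U=\xi\int_0^\infty(1+s)^{\xi-1}e^{-zs}\,ds.$$

Here $Q$ is the incomplete gamma ratio, so $\partial_zQ=-p\xi/z$. Extend $\varphi$ by the integral in [3.14]. We work in the region

$$\xi=\lambda-w+\mathrm i\eta,\qquad \lambda\delta/2\le w\le9\lambda\delta,\qquad|\eta|\le2/\delta,\qquad z=\lambda e^{\mathrm it},\quad|t|\le t_0.$$

There $\lambda/w^2$, $\eta/w$ and $|z-\lambda|/w$ tend to $0$. Rescaling $s$ by $w$ and using dominated convergence gives, for fixed $j$,

$$\int_0^\infty s^j(1+s)^{\xi-1}e^{-zs}\,ds\sim j!\,w^{-j-1}. \qquad [3.16]$$

The integrand has modulus at most $s^je^{-ws/2}$.

Also $tw$, $t\eta$, $\lambda t^2$, $\eta\delta^2$ and $\eta^2/\lambda$ tend to $0$. Stirling's formula therefore gives $p(\xi,z)\sim p(\lambda-w,\lambda)e^{\mathrm i\eta w/\lambda}$. Writing $\mu=kQ(\lambda-w,\lambda)$, we obtain

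$$kQ\sim\mu e^{\mathrm i\eta w/\lambda},\qquad p\sim\frac w\lambda Q,\qquad\mu=k^{1-(w/\lambda\delta)^2+o(1)},\qquad-\frac{d\log\mu}{dw}\sim\frac w\lambda. \qquad [3.17]$$

In particular, $w\sim\lambda\delta$ when $L^{-2}\le\mu\le2L^2$.

*Step 2: truncation.* Let $\xi_-$ be the half-integer nearest to $\lambda(1-8\delta)$. Let $\xi_+$ be the half-integer nearest to the point where $\mu=L^2$.

By [3.14], $|e^{k(z-\lambda)}\partial_z\varphi(h,z)|$ is at most $Ck^3p_h(\lambda)$ times the $(k-3)$th power of the larger of the left sides of [3.9] for $h$ and $h+1$. The same bound holds for $\varphi$. Hence, in [3.8], the arcs $|t|>t_0$ and the terms $h>\xi_+$ are negligible. The terms $h<\xi_-$ contribute $O(\sqrt N\,k^3k^{-64+o(1)})=O(k^{-50})$. This is $o(\delta/\lambda)$, since $\delta/\lambda\ge k^{-30}$.

*Step 3: from the sum to an integral.* Choose $\epsilon'>0$ with $(1-\epsilon')\sqrt{1+\epsilon}>1$, and put $\eta_0=(1-\epsilon')\pi/(2\delta)$. Consider the rectangle $\xi_-\le\operatorname{Re}\xi\le\xi_+$, $|\eta|\le\eta_0$. There [3.17] gives $k\operatorname{Re}(Q+vp)\ge c\mu$ whenever $\mu\ge1$. Since $k|Q|^2=o(1)$ and $\partial_zp=O(\delta|p|)$, it follows that

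$$|\varphi|\le C\delta^2\mu e^{-c\mu},\qquad|\partial_z\varphi|\le C\delta^3\mu e^{-c\mu}.$$

Let $f$ be analytic on the rectangle. By the residue theorem, $\sum_{\xi_-<h<\xi_+}f(h)-\int_{\xi_-}^{\xi_+}f$ is, up to signs, the sum of the integrals of $f(\xi)/(e^{\mp2\pi\mathrm i\xi}-1)$ over the upper and lower halves of the boundary.

For $f=\partial_z\varphi$, the vertical sides contribute $O(k^{-60})$. The horizontal sides contribute

$$O(\delta^2e^{-2\pi\eta_0})=O(\delta^2e^{-(1-\epsilon')\pi^2/\delta})=o(\delta^3/L)=o(\delta/\lambda),$$

because $\pi^2/\delta\ge\sqrt{1+\epsilon}\,\log L$. For $f=\varphi$, the error is $o(\delta)$.

*Step 4: the integrals.* For real $\xi$, [3.17] and dominated convergence give

$$\int_{\xi_-}^{\xi_+}\varphi\,d\xi\sim\frac\delta2\int_0^\infty\mu e^{-\mu}d\mu=\frac\delta2.$$

To treat the derivative, set

$$V(\xi)=\frac{1-\xi/\lambda}{\log(\lambda/\xi)}=\int_0^1(\xi/\lambda)^s\,ds,\qquad\mathcal D=\partial_z+V\partial_\xi.$$

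Then $1-V\sim w/(2\lambda)$ and $V'\sim1/(2\lambda)$. Since $t\delta+t^2=o(1/\lambda)$, the expansion of the digamma function gives

$$\mathcal D\log p=\frac\xi\lambda(e^{-\mathrm it}-1)+\mathrm iVt-\frac V{2\xi}+O(\xi^{-2})\sim-\frac1{2\lambda}.$$

By [3.16] and $\log(1+s)=s+O(s^2)$,

$$\mathcal D\log U=\frac V\xi-(1+o(1))\frac{1-V}w+O(w^{-2})\sim\frac1{2\lambda}.$$

The leading terms cancel in $\mathcal D\log Q$, so $k\mathcal D(Q+vp)=o(\mu/\lambda)$. From [3.14],

$$\mathcal D\varphi=-\varphi/\lambda+o(1/\lambda)\,\delta^2\mu e^{-c\mu}.$$

Integrating by parts,

$$\int_{\xi_-}^{\xi_+}\partial_z\varphi\,d\xi=\int_{\xi_-}^{\xi_+}(\mathcal D\varphi+V'\varphi)\,d\xi+O(k^{-60})\sim-\frac\delta{4\lambda}.$$

These estimates are uniform for $|t|\le t_0$, so [3.8] gives [3.15].

**C. The case $\lambda\ge k^{20}$.**
We show that $G(N)<G(N-1)$. Together with B, this covers all the remaining increments.

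Fix $v\in[0,1]$ and let $\ell=k-2$. Abbreviate

$$p=p_h(z),\qquad F=1-Q_h-vp,\qquad a=(h-z)/z,\qquad b=\tfrac12+(\tfrac12-v)a.$$

Define $A_h=\tfrac12(3z-h)\,p_h^2\,(1-Q_h-(v+\tfrac12)p_h)^\ell$. Since $p_{h-1}=(1+a)p$, the following identities are exact:

$$z\partial_z(p^2F^\ell)=2za\,p^2F^\ell+\ell z(1+(1-v)a)\,p^3F^{\ell-1},$$

$$A_h=z(1-\tfrac a2)\,p^2(F-\tfrac p2)^\ell,$$

$$A_{h-1}=\big[z(1+\tfrac32a-\tfrac12a^3)+\tfrac12(1+a)^2\big]p^2(F+bp)^\ell.$$

Put $W=1+|h-\lambda|/\sqrt\lambda+\sqrt\lambda|t|$, so that $|a|\le W/\sqrt\lambda$. In

$$S_h=z\partial_z(p^2F^\ell)+A_h-A_{h-1},$$

expand the powers about $F$ to second order. We obtain the following coefficients.

- The coefficient of $p^2F^\ell$ is $-\tfrac12(1+a)^2+\tfrac12za^3=-\tfrac12+O(W^3/\sqrt\lambda)$.
- The coefficient of $\ell p^3F^{\ell-1}$ is $O(W^4)$, because the terms in $z$ and in $za$ cancel.
- The coefficient of $\binom\ell2p^4F^{\ell-2}$ is $O(\sqrt\lambda\,W^5)$, because the terms in $z$ cancel.

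The two Taylor remainders are $O(\lambda W^6\ell^3|p|^5)$ times the $(\ell-3)$th power of the largest modulus among $F$, $F-p/2$ and $F+bp$.

After multiplication by $e^{z-\lambda}$, each of these three quantities is a tail of $\sum_jp_j(\lambda)e^{\mathrm ijt}$, with its first term multiplied by a number in $[-1,1]$. The $p_j(\lambda)$ are unimodal and at most $C/\sqrt\lambda$. By Abel summation, the three moduli are thus at most $\Xi=\min\{1,C/(\sqrt\lambda|t|)\}$. Consequently

$$\big|e^{k(z-\lambda)}\big(S_h+\tfrac12p^2F^\ell\big)\big|\le Ck^3\lambda^{-1/2}\,p_h(\lambda)^2\,W^6\,\Xi^{k-5}.$$

Sum over $h\ge0$. The $A_h$ telescope, and $A_{-1}=0$. Moreover,

$$\sum_hp_h(\lambda)^2W^6\le C\lambda^{-1/2}(1+\sqrt\lambda|t|)^6,\qquad\int_{-\pi}^\pi(1+\sqrt\lambda|t|)^6\,\Xi^{k-5}\,dt\le C\lambda^{-1/2}.$$

By [3.14] and [3.8], we conclude that

$$N(G(N)-G(N-1))=-\tfrac12G(N)+O(k^6/\lambda). \qquad [3.18]$$

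We still need a lower bound for $G$. Let $D$ be the difference between the two smallest counts. Given an outcome with $D=j\ge2$, equalize its two smallest cells as far as possible, choosing by index in case of ties. This does not lower the probability of the outcome, and the image has $D\le1$. The two modified cells are now strictly below all the others, so for given $j$ an image has at most two preimages. Hence $P_{N-1}(D=j)\le2P_{N-1}(D\le1)$.

Also $E_{N-1}D^2\le2\sum_j\operatorname{Var}X_j\le2N$, so $D\le2\sqrt N$ with probability at least $1/2$. When $D=1$, the next observation creates a tie for the minimum with probability $1/k$. Therefore

$$c/\sqrt N\le P_{N-1}(D\le1)\le G(N-1)+kG(N).$$

If $G(N)\ge G(N-1)$, this gives $G(N)\ge ck^{-3/2}\lambda^{-1/2}$, whereas [3.18] gives $G(N)=O(k^6/\lambda)$. These bounds are incompatible for $\lambda\ge k^{20}$ and large $k$. ∎

Let $\mathcal F_k$ be the set of pairs $(n,r)$, $0\le r<n$, for which [1.2] fails.

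**Theorem 2.**
For all sufficiently large $k$, the set $\mathcal F_k$ is finite and nonempty. As $k\to\infty$, the following hold.

A) $\displaystyle\min_{(n,r)\in\mathcal F_k}n=k\,(\log k-\log\log\log k+o(1))$.

B) $\displaystyle\max_{(n,r)\in\mathcal F_k}n\sim\frac2{\pi^4}\,k\log k\,(\log\log k)^2$.

C) $\displaystyle\max_{(n,r)\in\mathcal F_k}r\sim\rho\log k$, where $\rho$ is given by [3.11] and $0.158<\rho<\infty$.

D) There is an absolute constant $c>0$ such that, for large $k$, $\tau_r(u)\le k^{-c}$ for all $(n,r)\in\mathcal F_k$.

E) For $n=\lfloor k\log k\rfloor$,

$$\frac{\tau_0(u)}{\inf_\Theta\tau_0}\ge(1+o(1))\frac{\log k}{e\log\log k}.$$

**Proof of Theorem 2.**
Call $(N,r)$ an *ascent* if $\Delta g_r(N)>0$. An ascent has $N\ge r$, since otherwise $g_r(N)=g_r(N+1)=1$. By Lemma 2, $(N-r+r',r')$ is then an ascent for every $0\le r'\le r$. So, for each fixed $\epsilon>0$ and large $k$, Lemma 5 shows that every ascent satisfies

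$$L-\log\log L-\epsilon<\frac{N-r}k<(1+\epsilon)\Lambda. \qquad [3.19]$$

If $(n,r)\in\mathcal F_k$, then Lemma 1 shows that there is an ascent $(N,r)$ with $N<n$. For the largest such $N$,

$$\tau_r(u)=g_r(n)\le g_r(N+1). \qquad [3.20]$$

**Parts A and E.**
The lower bound in A follows from [3.19].

Suppose that $\mu_1=ke^{-\lambda}\in[1/2,\,2\log L]$. Then $\lambda\sim L$ and $\mu_2=(1+\lambda)\mu_1$. By [3.7] with $b=2$,

$$k\gamma_0(\lambda)=\mu_1+\lambda\mu_1e^{-\mu_1}+o(1). \qquad [3.21]$$

Choose $\lambda'$ with $\mu_1(\lambda')=\log L+2\log\log L$. Then $k\gamma_0(\lambda')\sim\log L$.

For $n=\lceil k(L-\log\log L+\epsilon)\rceil$, formula [3.21] gives $k\gamma_0(n/k)\ge L^{1-e^{-\epsilon}+o(1)}$. For $n=\lfloor kL\rfloor$, it gives $k\gamma_0(n/k)\sim L/e$. In both cases $\lambda'\le n/k$, and Lemma 3 proves A and E.

**Part C, lower bound.**
Fix $(x,y,\mu)$ with $y<1$ and $\Phi(x,y,\mu)>0$. Put

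$$h=\lfloor xL/I(x)\rfloor,\qquad r=\lfloor(y-x)L/I(x)\rfloor,$$

and let $\lambda$ solve $\mu_h(\lambda)=\mu$. By [3.6], $\lambda I(h/\lambda)\sim L$. Since $I(x)/x$ is strictly monotone, $h/\lambda\to x$ and $(h+r)/\lambda\to y$. Lemma 4.B and the continuity of $\Phi$ show that $(\lceil k\lambda\rceil,r)\in\mathcal F_k$ for large $k$.

**Part C, upper bound.**
Take any sequence of ascents $(N,r)$ with $k\to\infty$. Put $\lambda=(N-r)/k$, and define $h\ge0$ by $\mu_h\le1<\mu_{h+1}$. By [3.6] and [3.19], $\lambda I(h/\lambda)\sim L$, where $I(0)=1$. Pass to a subsequence along which

$$h/\lambda\to x\in[0,1],\qquad r/L\to\kappa\in[0,\infty].$$

For $0<\kappa'<\kappa$, let $r'=\lfloor\kappa'L\rfloor$ and $\lambda'=\lambda+r'/k$. Since $(k\lambda',r')$ is an ascent, Lemma 3 gives

$$\gamma_{r'}'(\lambda')\ge-O(k^{-1/4})\,\gamma_{r'}(\lambda'). \qquad [3.22]$$

*Case $0<x<1$.* By [3.5], $\mu_{h+1}/\mu_h\to1/x$, so we may assume that $\mu_h\to\mu\in[x,1]$. By Lemma 4.A and [3.22], $\Phi(x,x+\kappa'I(x),\mu)\ge0$ whenever $0<\kappa'<\kappa$ and $x+\kappa'I(x)<1$. Remark 3.3(b) and continuity force $x+\kappa I(x)<1$. Remark 3.3(a) then shows that these values of $\Phi$ are strictly positive. Hence $\kappa\le\rho$.

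*Case $x=1$.* Here $\mu_h\to1$ and $\log(\lambda/h)\ge c/\log L$. If $\kappa>0$, then Lemma 4.A and [3.13] give $\gamma_{r'}'(\lambda')\le-c\,p_{h+r'}(\log L)^{-2}$, which contradicts [3.22]. So $\kappa=0$.

*Case $x=0$.* Here $\lambda\sim L$. Recall that $\mu_{j+1}/\mu_j\ge\lambda/j$. Passing to a subsequence, and replacing $h$ by $h+1$ if $\mu_{h+1}$ stays bounded, we may assume that

$$\mu_{h-1}\to0,\qquad\mu_h\to\mu\in[0,\infty),\qquad\mu_{h+1}\to\infty.$$

Let $0<\kappa'<\min(\kappa,1)$. In [3.3], the terms of index greater than $h$ are $o(p_{h+r'})$ by [3.7]. The others are dominated by a geometric series. Hence $\gamma_{r'}(\lambda')=O(p_{h+r'})$ and

$$\gamma_{r'}'(\lambda')/p_{h+r'}\to e^{-\mu}(\mu-1+\kappa')-\kappa'\le e^{\kappa'-2}-\kappa'.$$

By [3.22], $\kappa'\le y_0$. So $\kappa\le y_0\le\rho$.

In every case $\kappa\le\rho$, and C follows.

**Part D.**
Keep the subsequence above. Evaluate the Poisson quantities at $(N+1)/k=\lambda+o(1)$, and let $b$ be the first index with $\mu_b\ge L$. Then $b/\lambda\to x$ by [3.6], and $\gamma_r\le Q_{b+r}+1/k$.

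If $x<1$, then $(b+r)/\lambda\to y=x+\kappa I(x)$, and we have seen that $y<1$. So $Q_{b+r}\le k^{-I(y)+o(1)}$.

If $x=1$, then $r=o(L)$, and $Q_{j+1}/Q_j\le2$ for $j\ge b-1$. So $Q_{b+r}\le2^{r+1}L/k=k^{-1+o(1)}$.

By Lemma 3, every sequence of ascents thus has a subsequence along which $\limsup L^{-1}\log g_r(N+1)<0$. It follows that a single $c>0$ gives $g_r(N+1)\le k^{-c}$ for all ascents and all large $k$. Now use [3.20].

**Part B, lower bound.**
Fix $0<\epsilon<1$, and let $r=0$ and $h=\lfloor(1-\epsilon)\Lambda\rfloor$. Let $\lambda$ vary so that $\mu=\mu_h(\lambda)$ runs over $[1,e]$. Put $x=h/\lambda=e^{-\delta}$ and $\omega=2\pi/\delta$. By [3.6],

$$h(e^\delta-1-\delta)=L+O(\log L).$$

Hence $\lambda\sim h$ and $\pi^2/\delta\sim\sqrt{1-\epsilon}\,\log L$. Also, $\omega$ varies by at most $L^{-1+o(1)}$ over the whole range.

With $y=x$, the term $l=0$ of [3.12] vanishes, and

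$$\mu\Phi(x,x,\mu)=\frac{2(1-x)}\delta\operatorname{Re}\sum_{l\ge1}\mathrm il\omega\,\Gamma(1+\mathrm il\omega)\,\mu^{-\mathrm il\omega}.$$

The argument of $\Gamma(1+\mathrm i\omega)$ varies by $o(1)$, while $\omega\log\mu$ varies by more than $3\pi$. So for some $\lambda$ the term $l=1$ is real and positive. Since $|\Gamma(1+\mathrm i\omega)|^2=\pi\omega/\sinh\pi\omega$, this term dominates the others, and

$$\Phi\ge e^{-\pi^2/\delta}=L^{-\sqrt{1-\epsilon}+o(1)}.$$

By Lemma 4.B, $(\lceil k\lambda\rceil,0)\in\mathcal F_k$, with $\lambda\sim(1-\epsilon)\Lambda$.

**Part B, upper bound.**
By C, we may assume $r\le(\rho+1)L$. For $j=1,2$, put

$$\lambda_j=(1+j\epsilon)\Lambda,\qquad\delta_j=\sqrt{2L/\lambda_j}\asymp1/\log L,$$

and let $N_2=\lceil k\lambda_2\rceil$. By [3.19] with $\epsilon/2$, the sequence $g_r(N)$ is nonincreasing for $N\ge k\lambda_1$. By Lemma 1, statement [1.2] will hold for all $n\ge N_2$ once we show that

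$$g_r(N)\ge g_r(N_2)\qquad\text{for all }N<k\lambda_1. \qquad [3.23]$$

First take $\lambda=N_2/k$, and let $b$ be the first index with $\mu_b\ge1/L$. By [3.5] and [3.6], $\mu_b/\mu_{b-1}=e^{(1+o(1))\delta_2}$. All later ratios are smaller, and $\mu_b\le2/L$. Therefore

$$\mu_{H+r+1}\le e^{(1+o(1))r\delta_2}\,(\mu_{H+1}+2/L).$$

Lemmas 3 and 5 give $E\mu_{H+1}=k\gamma_0=1+(1+o(1))\delta_2/2$. By [3.4] and Lemma 3,

$$kg_r(N_2)\le\exp\big((1+o(1))(r+\tfrac12)\delta_2\big)=k^{o(1)}. \qquad [3.24]$$

If $N<k/2$, then $g_r(N)\ge P_N(X_1=0)\ge1/2$, and [3.23] holds.

Now let $1/2\le\lambda=N/k\le\lambda_1$. Fix $\zeta>0$ with $(1-2\zeta)(1+2\epsilon)>1+\epsilon$, and put $\delta'=\sqrt{1-2\zeta}\,\delta_1$. Then $\delta'/\delta_2$ is a constant greater than $1$.

If $h\ge1$ and $\mu_{h+1}\le k^\zeta$, then Remark 3.1 gives $h<\lambda$ and

$$\tfrac12\lambda\log^2(\lambda/h)\ge\lambda I(h/\lambda)\ge(1-2\zeta)L.$$

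Hence $\mu_{h+1}\ge e^{\delta'}\mu_h$. This inequality is trivially true for $h=0$ as well.

The density of $Z$ is decreasing, so $E(Z\mid H)\le(\mu_H+\mu_{H+1})/2$ when $H<\infty$. It follows that

$$\mu_{H+r+1}\ge\min\{k^\zeta,\ A\,E(Z\mid H)\},\qquad A=\frac{2e^{r\delta'}}{1+e^{-\delta'}}=k^{o(1)}.$$

By [3.4] and Jensen's inequality,

$$k\gamma_r(\lambda)\ge E\min(k^\zeta,AZ)=A\big(1-e^{-k^\zeta/A}\big).$$

Lemma 3 now gives $kg_r(N)\ge\exp((1+o(1))(r+\tfrac12)\delta')$. Comparison with [3.24] proves [3.23].

This completes B. Parts B and C show that $\mathcal F_k$ is finite. ∎

## 4. DISCUSSION

Corollary 1 gives a repair of the selection procedure for every $k$ and $n$: compute the margin at $u$ and add one. The added unit cannot always be omitted, as Section 7 shows with $\alpha=4.3\times10^{-4}$. Alternatively, one can break ties at the margin at random, and then Theorem 1 makes the calculation at $u$ exact. By Theorem 2.D, at a fixed level $\alpha>0$ no repair is needed once $k$ is large enough.

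Theorem 2 is asymptotic in $k$. We have not computed the point from which it applies, or the constant in part D. It describes the extremes of $\mathcal F_k$, and does not assert that every pair between them fails. We do not know the least $k$ for which $\mathcal F_k$ is nonempty, beyond the bound $10^4$. For small $k$, our results on the original statement are Corollary 1 and the criteria of Lemmas 1 and 2.

## 5. HISTORICAL BACKGROUND ON THE GUPTA-NAGEL CONJECTURE

Gupta and Nagel (1967) studied the rule that retains every cell whose count is within $r$ of the smallest count. The tail [1.1] is the probability that this rule retains the least probable cell.

For fixed $\theta_1$, the tail is Schur-concave in $\theta_2,\dots,\theta_k$ (cf. Rinott (1973)). Its conditional minimum is therefore at $(\theta_1,\dots,\theta_1,1-(k-1)\theta_1)$, a reduction which, to our knowledge, goes back to Gupta and Nagel. Our counterexamples lie in this family. Gastaldi (2005) analyzed the opposite extreme, the slippage family.

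Other procedures for the least probable cell are treated by Alam and Thompson (1972), in the indifference-zone setting, and by Berger (1979), who gives a minimax and admissible rule. Chen (1985) proves that equal probabilities are least favorable for a rule based on inverse sampling.

Several of our tools are known.

- Lemma 1 is a standard coupling. The monotonicity of [3.2] is an instance of the comparison of experiments of Blackwell (1953).
- Monotonicity properties of urn counts under interval conditioning, related to those in Lemma 2, appear in Kahn and Neiman (2010).
- Oscillating ties among discrete extremes were studied by Eisenberg, Stengle and Strang (1993) and by Brands, Steutel and Wilms (1994). Anderson, Coles and Hüsler (1997) treat maxima of Poisson arrays, and Ottolini (2020) treats oscillations and ties for the largest multinomial count.
- Remark 3.2 is a form of analytic de-Poissonization (Jacquet and Szpankowski (1998)), and [3.12] is the usual expansion of a harmonic sum (Flajolet, Gourdon and Dumas (1995)).

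We have not found in the literature a counterexample to [1.2], or Theorems 1 and 2.

## 6. A STATISTICALLY INTUITIVE ARGUMENT

This section is informal and is not used in the proofs.

**Observation 1.** Suppose that $r$ observations are secretly removed from one of $k$ equally likely cells. The best guess for that cell is the one with the smallest count. Further observations only add noise, so they cannot improve the chance of guessing correctly. This explains Theorem 1.

**Observation 2.** The original rule gives full credit for ties, and the number of ties is not monotone in the sample size. When several cells are empty, they share the minimum. Once the last empty cell is filled, the minimum is shared by all cells with count one, and these can be far more numerous. An extra cell of large probability absorbs observations and returns the other cells to the earlier stage, where ties are fewer. This explains the counterexamples.

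## 7. A SPECIFIC COUNTEREXAMPLE

Let $k=10^4$, $n=9\cdot10^4$ and $r=0$.

**The tail at equal probabilities**

We have $P(X_1=0)=(1-10^{-4})^{90000}>1.233\times10^{-4}$ and $P(X_1=1)>9P(X_1=0)$. Given $X_1=1$, Bonferroni's inequality bounds the probability that no other cell is empty from below by $1-S_1+S_2-S_3+S_4-S_5$, where

$$S_j=\binom{9999}j\Big(1-\frac j{9999}\Big)^{89999}.$$

**Table 1. *Bonferroni terms***

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| bound on $S_j$ | $<1.233$ | $>0.758$ | $<0.312$ | $>0.095$ | $<0.024$ |

The alternating sum exceeds $0.284$. Hence

$$\tau_0(u)>1.233\times10^{-4}\,(1+9\times0.284)>4.38\times10^{-4}. \qquad [7.1]$$

**A less favorable configuration**

Take $\theta_1=\dots=\theta_{9999}=p=9\times10^{-5}$ and $\theta_{10000}=0.10009$. Then $\theta\in\Theta$, and

$$P(X_1=0)<3.036\times10^{-4},\qquad P(X_1=1)<8.1\times3.036\times10^{-4}.$$

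Multinomial counts are negatively associated (Joag-Dev and Proschan (1983)). In particular, $P(X_j\ge b\text{ for all }j\in J)\le\prod_{j\in J}P(X_j\ge b)$. We apply this to the $9998$ cells $2,\dots,9999$.

Given $X_1=1$, the expected number of empty cells among them is

$$9998\Big(1-\frac p{1-p}\Big)^{89999}>3.03.$$

So the conditional probability that none of them is empty is at most $e^{-3.03}<0.0484$.

Unconditionally, $9998\,P(X_2\le1)>27$. So $P(2\le X_1\le M)\le P(M\ge2)\le e^{-27}$. Adding the three contributions,

$$\tau_0(\theta)<3.036\times10^{-4}\,(1+8.1\times0.0484)+e^{-27}<4.23\times10^{-4}. \qquad [7.2]$$

By [7.1] and [7.2], $\tau_0(\theta)<\tau_0(u)$. The Gupta-Nagel conjecture is therefore false.

## REFERENCES

Alam, K. and Thompson, J. R. (1972). On selecting the least probable multinomial event. *The Annals of Mathematical Statistics*, 43, 1981-1990.

Anderson, C. W., Coles, S. G. and Hüsler, J. (1997). Maxima of Poisson-like variables and related triangular arrays. *The Annals of Applied Probability*, 7, 953-971.

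Berger, R. L. (1979). A minimax and admissible subset selection rule for the least probable multinomial cell. Florida State University Statistics Report M522.

Blackwell, D. (1953). Equivalent comparisons of experiments. *The Annals of Mathematical Statistics*, 24, 265-272.

Brands, J. J. A. M., Steutel, F. W. and Wilms, R. J. G. (1994). On the number of maxima in a discrete sample. *Statistics and Probability Letters*, 20, 209-217.

Chen, P. (1985). Subset selection for the least probable multinomial cell. *Annals of the Institute of Statistical Mathematics*, 37, 303-314.

Eisenberg, B., Stengle, G. and Strang, G. (1993). The asymptotic probability of a tie for first place. *The Annals of Applied Probability*, 3, 731-745.

Flajolet, P., Gourdon, X. and Dumas, P. (1995). Mellin transforms and asymptotics: harmonic sums. *Theoretical Computer Science*, 144, 3-58.

Gastaldi, T. (2005). On the minimization of multinomial tails and the Gupta-Nagel conjecture. *Journal of Multivariate Analysis*, 94, 70-108.

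Gupta, S. S. and Nagel, K. (1967). On selection and ranking procedures and order statistics from the multinomial distribution. *Sankhyā*, Series B, 29, 1-34.

Jacquet, P. and Szpankowski, W. (1998). Analytical depoissonization and its applications. *Theoretical Computer Science*, 201, 1-62.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications. *The Annals of Statistics*, 11, 286-295.

Kahn, J. and Neiman, M. (2010). Conditional negative association for competing urns. arXiv:1001.0610.

Ottolini, A. (2020). Oscillations for order statistics of some discrete processes. arXiv:2010.09071.

Rinott, Y. (1973). Multivariate majorization and rearrangement inequalities with some applications to probability and statistics. *Israel Journal of Mathematics*, 15, 60-77.

Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.
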